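\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\hypersetup{hidelinks}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\eK}{\varepsilon_K}
\newcommand{\eW}{\varepsilon_W}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\title{The Kolmogorov End of the Safety--Performance Frontier\\ in Data-Driven Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A seller who prices from past valuations may want one policy to perform well under both Kolmogorov and Wasserstein shifts. The tradeoff between the two regrets is known when their radii $\eK$ and $\eW$ are comparable and the Kolmogorov budget is at least $2\eK$, the guarantee of empirical revenue maximization. We ask how far this budget can be lowered and what lowering it costs. For unrestricted valuation laws, the least feasible budget is $2\eK-\frac83\eK^{3/2}+O(\eK^2)$. We determine the frontier up to absolute constants for every feasible budget and every pair of small radii. Below $2\eK$ it has a new branch, on which Kolmogorov safety forces regret even when no shift occurs. When $\eW=o(\eK^2)$ we find the limiting shape of this branch; at its end, exact Kolmogorov optimality adds $(2+o(1))\eK^{3/2}$ to the Wasserstein minimax value. An exactly Kolmogorov-minimax policy can be Wasserstein rate-optimal if and only if $\eK^3\lesssim\eW\lesssim\eK^2$. Finally, an explicit rule based on the rising sun lemma replaces the sum of the smoothing cost and the Kolmogorov error by their maximum, so that Wasserstein robustness needs no slack in the safety budget.
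\end{abstract}

\section{Introduction}

A price fitted to past customers can fail on future customers in two ways. Purchase probabilities may change a little at every price, so that the seller picks the wrong one of several nearly tied prices. Or many valuations may fall a little, from just above the posted price to just below it. The first change is small in Kolmogorov distance and the second is small in Wasserstein distance. A seller who fears both must decide how much protection against one to give up for protection against the other.

\citet{Feng2026} formulates this decision as a frontier: minimize worst-case Wasserstein regret subject to a budget $b$ on worst-case Kolmogorov regret. On H\"older classes, that paper finds the rate of the frontier for comparable radii $\eK\asymp\eW$ and budgets $b\ge2\eK$. It also finds the order of the Kolmogorov budget needed to be exactly Wasserstein-minimax. We study the opposite end. The number $2\eK$ is the guarantee of one policy, sample average approximation (SAA). Where does the frontier really begin, and how much Wasserstein regret must an \emph{exactly Kolmogorov-minimax} seller accept?

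We keep the information structure of that paper. The seller observes independent full valuations, whose laws may differ but all lie near the future law, and may use any randomized policy. We impose no relation between the two radii. Very unequal radii arise naturally, because sampling error acts as an additional Kolmogorov perturbation of order $n^{-1/2}$, however small the Wasserstein shift may be.

\citet{BMM2025} introduced the heterogeneous-data model. They show that the minimax regret has order $\eK$ under Kolmogorov shifts, where SAA is rate-optimal, and order $\sqrt{\eW}$ under Wasserstein shifts, where SAA has constant regret. Related stability results include \citet{BCD2020} and \citet{GJZ2021} for Kolmogorov distance and \citet{HartNisan2025} for Wasserstein distance. Randomized minimax-regret prices are studied by \citet{BS2008,BS2011}. Log-uniform lotteries on a superlevel set of the revenue curve, one of our tools, come from work on maximin and satisficing mechanisms under Wasserstein ambiguity \citep{LiLuYe2019,ChenHuWang2024,MaLongLu2026}. Optimizing one risk under a cap on another goes back to \citet{HodgesLehmann1952}; see also \citet{Bickel1983} and \citet{AKS2025}. To our knowledge, neither the second-order Kolmogorov minimax value nor the frontier below $2\eK$ has been determined before.

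\subsection{Main results and implications}

Write $K^\star$ and $W^\star$ for the two unconstrained minimax values, and $G(b)$ for the frontier. Our first result locates the least feasible budget:
\[
K^\star=2\eK-\tfrac83\eK^{3/2}+O(\eK^2).
\]
We also show that $K^\star$ is attained exactly by a policy whose expected payment is a $1/(2\eK)$-Lipschitz function of the buyer's valuation. This leads to the complete frontier. Uniformly over small radii and all $b\ge K^\star$,
\[
G(b)\asymp\max\left\{\sqrt{\eW},\ \min\Bigl\{1,\frac{\eW}{b}\Bigr\},\ \frac{\gamma^2}{\eK}+\frac{\gamma^3}{\eK^3}\right\},
\qquad \gamma=(2\eK-b)_+.
\]
The last term reverses the conflict studied by \citet{Feng2026}. There, Wasserstein robustness calls for departing from the empirical optimum and Kolmogorov safety limits the departure. Here, Kolmogorov safety forces the departure.

Our second result gives the sharp form of the new branch. If $\eW=o(\eK^2)$ and $\gamma/\eK^{3/2}\to g$, then
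\[
G(b)=W^\star+(\psi(g)+o(1))\,\eK^{3/2}
\]
for an explicit convex function $\psi$, with $\psi(g)\sim g^3/24$ near zero and $\psi(8/3)=2$. The two conflicts leave a window between them. Exact Kolmogorov optimality is compatible with the optimal Wasserstein rate precisely when $\eK^3\lesssim\eW\lesssim\eK^2$. It is compatible with the optimal leading constant when $\eK^3\ll\eW\le2\eK^2$.

Our third result is constructive. Random undercutting over a width $t$ has the Kolmogorov certificate $2\eK+t/2$ \citep{Feng2026}, which leaves no room to smooth at the budget $2\eK$. We give a rule with the same Wasserstein sensitivity $\eW/t$ and the certificate $\max\{2\eK,t/2\}$. The underlying inequality holds sample by sample, and the rule needs neither radius. It also removes the comparability assumption from the H\"older frontier of \citet{Feng2026}.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:frontier} gives the Kolmogorov oracle and the complete frontier, and Section~\ref{sec:sharp} gives the sharp cost of oracle access. Sections~\ref{sec:sun} and~\ref{sec:holder} present the explicit rule and its application to H\"older classes. All proofs are in the appendices.

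\section{Model and Performance Criteria}\label{sec:model}

\subsection{Valuations and price lotteries}

Let $\mathcal P$ be the set of probability laws on $[0,1]$. We specify $\mu\in\mathcal P$ by its survival function $S_\mu(p)=\mu([p,1])$ on $(0,1]$, with any remaining mass at zero. Revenue, optimal revenue and regret are
\[
r_\mu(p)=pS_\mu(p),\qquad r_\mu^\star=\max_p r_\mu(p),\qquad \ell_\mu(p)=r_\mu^\star-r_\mu(p).
\]
A function of the price is extended to lotteries $q\in\mathcal P$ by integration. The two distances are
\[
d_K(\mu,\nu)=\sup_p|S_\mu(p)-S_\nu(p)|,\qquad d_W(\mu,\nu)=\int_0^1|S_\mu(p)-S_\nu(p)|\,dp.
\]
For $t>0$ let
\[
\Q_t=\{q\in\mathcal P:\ p\,q(dp)\le dp/t\}.
\]
These are the lotteries under which the expected payment $\int_{[0,v]}p\,q(dp)$ is $1/t$-Lipschitz in the valuation $v$.

\subsection{Policies, oracles, and the frontier}

The seller observes independent valuations $X_i\sim\nu_i$, $i\le n$. A policy $\pi=(\pi_n)$ is a sequence of measurable maps from samples to lotteries. For radii $\eK,\eW>0$ and $j\in\{K,W\}$, put
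\[
R_{j,n}(\pi)=\sup_{\mu,\nu_1,\dots,\nu_n:\ d_j(\nu_i,\mu)\le\eps_j\ \forall i}\E\,\ell_\mu\bigl(\pi_n(X_{1:n})\bigr),
\qquad R_j(\pi)=\limsup_{n\to\infty}R_{j,n}(\pi).
\]
The two oracle values and the frontier are
\[
K^\star=\inf_\pi R_K(\pi),\qquad W^\star=\inf_\pi R_W(\pi),\qquad G(b)=\inf\{R_W(\pi):R_K(\pi)\le b\}.
\]
Except in Section~\ref{sec:holder}, all laws range over $\mathcal P$. The sample-size limit always precedes limits in the radii. SAA gives $K^\star\le2\eK$. \citet{Feng2026} proves $W^\star\le\sqrt{2\eW}$, and Lemma~\ref{lem:plateau} below shows that
\begin{equation}\label{eq:Wstar}
W^\star=\sqrt{2\eW}-O(\eW^{3/4}).
\end{equation}

\section{The Kolmogorov Oracle and the Complete Frontier}\label{sec:frontier}

\subsection{The least feasible budget}

The Kolmogorov risk of SAA is exactly $2\eK$ for $\eK\le1/2$. Indeed, SAA posts the price $1$ when the history is $\frac12(\delta_0+\delta_1)$, and the future may move mass $\eK$ from each atom to just below $1$. Randomization does slightly better.

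\begin{theorem}[The Kolmogorov oracle]\label{thm:oracle}
For every $0<\eK\le1/2$, the value $K^\star$ is attained by a policy that uses only lotteries in $\Q_{2\eK}$. For every $\eW$, this policy has $R_W\le3\eK+\eW/(2\eK)$. Moreover,
\begin{equation}\label{eq:Kstar}
K^\star=2\eK-\tfrac83\eK^{3/2}+O(\eK^2)\qquad(\eK\downarrow0).
\end{equation}
\end{theorem}

The exponent $3/2$ has a simple source. A change in purchase probability is worth most at prices near $1$, so nature wants to place the future's optimal price there. But optimal prices within $2\eK$ of one another can be hedged together. Spreading them over an interval of length $L$ costs nature about $\eK L+\eK^2/L$, which is least at $L\asymp\sqrt{\eK}$.

The first assertion of the theorem is exact, although we have no closed form for $K^\star$. The proof uses the fact that a monotone relabeling of valuations cannot increase Kolmogorov distance. Given any prior over futures, we relabel valuations so as to cut the peaks off its average revenue curve. The new prior is again admissible, so its Bayes regret is at most $K^\star$. What nature loses in this operation is no more than a lottery in $\Q_{2\eK}$ earns from those peaks.

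\subsection{All radii and all feasible budgets}

\begin{theorem}[The complete frontier]\label{thm:frontier}
There are absolute constants $\eps_0,c,C>0$ with the following property. For all $\eK,\eW\in(0,\eps_0]$ and every $b\ge K^\star$, with $\gamma=(2\eK-b)_+$,
\begin{equation}\label{eq:frontier}
c\,\Psi\le G(b)\le C\,\Psi,\qquad
\Psi=\max\left\{\sqrt{\eW},\ \min\Bigl\{1,\frac{\eW}{b}\Bigr\},\ \frac{\gamma^2}{\eK}+\frac{\gamma^3}{\eK^3}\right\}.
\end{equation}
\end{theorem}

The inverse-budget term involves the whole budget $b$, and not the slack $b-2\eK$ or $b-K^\star$. Its order therefore does not change as the slack is used up.

The last term does not involve $\eW$, and it is paid even when the future equals the history. To improve on SAA by $\gamma$, the seller must insure about $1+\gamma/\eK^2$ separate prices near $1$. Each needs probability of order $\gamma/\eK$, and each may earn order $\gamma$ less than the historical optimum. The product of these three quantities is the last term of $\Psi$.

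\section{The Sharp Cost of Kolmogorov-Oracle Access}\label{sec:sharp}

The cost of going below $2\eK$ can be measured even when it is smaller than $W^\star$ and so is hidden in \eqref{eq:frontier}. Define
\begin{equation}\label{eq:psi}
\kappa(\lambda)=\frac43\cdot\frac{\sqrt{4+2\lambda}}{1+\lambda},\qquad
\psi(g)=\sup_{\lambda>0}\frac{g-\kappa(\lambda)}{\lambda}\quad(0\le g\le8/3).
\end{equation}
The function $\kappa$ is a multiple of the Euclidean norm of $((1+\lambda)^{-1/2},(1+\lambda)^{-1})$, so it is convex and decreasing. Since $\kappa(0)=8/3$ and $\kappa'(0)=-2$, we have $\psi(8/3)=2$. Since $\kappa(\lambda)\sim\frac43\sqrt{2/\lambda}$ at infinity, we have $\psi(0)=0$ and $\psi(g)\sim g^3/24$ as $g\downarrow0$.

\begin{theorem}[Limiting shape of the Kolmogorov end]\label{thm:sharp}
Let $\eK\to0$ and $\eW=o(\eK^2)$. If $b\ge K^\star$ and $(2\eK-b)_+/\eK^{3/2}\to g$, then
\[
\frac{G(b)-W^\star}{\eK^{3/2}}\longrightarrow\psi(g).
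\]
In particular, $G(K^\star)=W^\star+(2+o(1))\,\eK^{3/2}$.
\end{theorem}

An exactly Kolmogorov-minimax seller thus gains about $\frac83\eK^{3/2}$ over SAA in the Kolmogorov worst case and gives up three quarters of that amount in the Wasserstein worst case. The history in the lower bound has a short interval of optimal prices next to a longer interval of slightly worse ones. The Wasserstein futures favor the first interval and the Kolmogorov futures favor the second.

\begin{corollary}[The compatibility window]\label{cor:window}
Let both radii tend to zero.
\begin{enumerate}
\item[(a)] $G(K^\star)=O(W^\star)$ if and only if $\eK^3=O(\eW)$ and $\eW=O(\eK^2)$.
\item[(b)] If $\eK^3=o(\eW)$ and $\eW\le2\eK^2$, then $G(K^\star)/W^\star\to1$.
\item[(c)] If $\eW=O(\eK^3)$ or $\liminf\eW/\eK^2>8$, then $\liminf G(K^\star)/W^\star>1$.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:sharp} describes the lower edge of the window exactly. At the upper edge we determine the order, but we only place the constant for first-order optimality between $2$ and $8$.

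\section{A Finite-Sample Policy That Needs No Slack}\label{sec:sun}

The policies for budgets below $2\eK$ come from a minimax theorem. From $2\eK$ upward an explicit rule suffices. Let $\widehat\nu_n$ be the empirical law. Write empirical revenue as a function of the log-price, and form its one-sided maximal function:
\[
H(x)=r_{\widehat\nu_n}(e^x),\qquad M(x)=\sup_{x<y\le0}\frac1{y-x}\int_x^yH(u)\,du\qquad(x<0).
\]
Given $t>0$, choose $\theta>0$ so that $A=\{x<0:M(x)>\theta\}$ has length $t$. The \emph{rising-sun rule} posts $e^X$, with $X$ uniform on $A$. If all observations are zero it posts zero. Denote the resulting lottery by $\widehat q_t$.

\begin{theorem}[The rising-sun rule]\label{thm:sun}
The rule is well defined and measurable, and $\widehat q_t\in\Q_t$. For every sample and every $\mu\in\mathcal P$,
\begin{equation}\label{eq:sun}
\ell_\mu(\widehat q_t)\le\max\{2d_K(\mu,\widehat\nu_n),\ t/2\}.
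\end{equation}
Consequently, for all radii and all $n\ge1$,
\begin{equation}\label{eq:sunrisk}
R_{K,n}\le\max\Bigl\{2\eK,\frac t2\Bigr\}+\frac8{\sqrt n},\qquad
R_{W,n}\le t+\frac{\eW}t+\frac8{\sqrt n}.
\end{equation}
For every $b\ge2\eK$,
\begin{equation}\label{eq:inverse}
\frac{\eW}{2(b+\eW)}-2(b+\eW)\ \le\ G(b)\ \le\ \frac{\eW}{2b}+2b.
\end{equation}
\end{theorem}

The bound $2d_K(\mu,\widehat\nu_n)$ is the usual certificate for SAA. Whenever it certifies regret at most $b$, the rule with $t=2b$ has the same guarantee. By \eqref{eq:inverse}, that rule is asymptotically optimal, including its constant, when $b^2\ll\eW\ll b$. This holds even at $b=2\eK$. The lower bound in \eqref{eq:inverse} uses safety only when the future equals the history. In this regime, therefore, safety over the whole Kolmogorov ball costs no more to first order than safety at its center.

The two costs do not add because they cannot both be large. The smoothing cost is large when much of the lottery sits on one slope of the revenue curve. A future that favors the top of that slope must also favor the lower prices on it, and this protects the seller against the Kolmogorov error.

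\section{H\"older Classes with Arbitrary Radii}\label{sec:holder}

Fix $0<\alpha<1$. Let $\mathcal H_{\alpha,5}$ be the class of laws with $\mu(I)\le5|I|^\alpha$ for every interval $I$. Let $G_\alpha(b)$ be the frontier when the future is restricted to this class. The historical laws may be restricted to it or not; these are experiments $A$ and $F$ of \citet{Feng2026}. That paper obtains the following rate when $\eK/\eW$ is bounded above and below. Theorem~\ref{thm:sun} makes the assumption unnecessary.

\begin{proposition}[No comparability is needed]\label{prop:holder}
In both experiments, uniformly over $0<\eW\le\eps_0(\alpha)$, all $\eK>0$ and all $b\ge2\eK$,
\[
G_\alpha(b)\asymp_\alpha\Phi_\alpha(\eW,b):=\max\left\{\sqrt{\eW},\ \min\Bigl\{\eW^{\alpha/(1+\alpha)},\frac{\eW}b\Bigr\}\right\}.
\]
\end{proposition}

\section*{Conclusion}

The SAA guarantee $2\eK$ divides the frontier into two parts. At or above it, Kolmogorov safety limits the width over which prices can be smoothed, and the whole budget is available for that purpose. Below it, safety requires the seller to insure nearly optimal prices. That insurance has an explicit cost, which reaches $2\eK^{3/2}$ at the Kolmogorov oracle. The two effects leave the window $\eK^3\lesssim\eW\lesssim\eK^2$, in which exact Kolmogorov optimality does not change the Wasserstein rate.

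Several questions remain. We have not found the constant at the upper edge of the window, or the leading constant of $G(K^\star)$ above it. Our results below $2\eK$ also concern unrestricted futures. On a H\"older class the least feasible budget is different, and relabeling valuations need not preserve the class.

\appendix

\section{Lotteries, Extremal Futures, and Statistical Transfer}

Throughout the appendices we write
\[
\eps=\eK,\qquad s=\sqrt{2\eW},\qquad \Gamma=2\eps-K^\star,
\]
and $U$ is an independent uniform variable on $[0,1]$. Since survival functions are nonincreasing,
\begin{equation}\label{eq:slope}
r_\mu(ze^{-u})\ge(1-u)\,r_\mu(z)\ge r_\mu(z)-u\qquad(u\ge0).
\end{equation}
For a given width $t$, put
\[
V_\nu=\sup_{q\in\Q_t}r_\nu(q),\qquad N_\nu(q)=V_\nu-r_\nu(q)\le\ell_\nu(q).
\]
The barycenter $\bar\nu_n=n^{-1}\sum_i\nu_i$ lies in every metric ball that contains all the $\nu_i$. For arbitrary independent observations, symmetrization gives \citep[Lemma~1]{Feng2026}
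\begin{equation}\label{eq:emp}
\E\,d_W(\widehat\nu_n,\bar\nu_n)\le\E\,d_K(\widehat\nu_n,\bar\nu_n)\le4/\sqrt n.
\end{equation}

The first lemma adapts the pairwise comparison in \citet[Appendix~B.1]{Feng2026}.

\begin{lemma}[Wasserstein regret of a smooth lottery]\label{lem:W}
For $q\in\Q_t$ and all laws $\mu,\nu$,
\[
\ell_\mu(q)\le t/2+d_W(\mu,\nu)/t+N_\nu(q).
\]
Also $r_\mu^\star\le r_\nu^\star+\sqrt{2d_W(\mu,\nu)}$.
\end{lemma}
\begin{proof}
Let $z$ be optimal for $\mu$, and let $q'$ be the law of $ze^{-tU}$. Then $q'\in\Q_t$, and $\ell_\mu(q')\le t/2$ by \eqref{eq:slope}. The measures $p\,q'(dp)$ and $p\,q(dp)$ have densities in $[0,1/t]$, so the density of their difference is at most $1/t$ in absolute value. Hence
\[
r_\mu(q')-r_\mu(q)\le r_\nu(q')-r_\nu(q)+d_W(\mu,\nu)/t\le N_\nu(q)+d_W(\mu,\nu)/t.
\]
This is the first claim. For the second, minimize the bound $r_\mu^\star\le t/2+r_\nu^\star+d_W(\mu,\nu)/t$ over $t$.
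\end{proof}

Given $t$, call a pair $(b,N)$ \emph{attainable at $\nu$} if some $q\in\Q_t$ has $N_\nu(q)\le N$ and has $\ell_\mu(q)\le b$ whenever $d_K(\mu,\nu)\le\eps$.

\begin{lemma}[Statistical transfer]\label{lem:transfer}
If $(b,N)$ is attainable at every atomless law, then some policy with values in $\Q_t$ satisfies $R_K\le b$ and, for every $\eW$, $R_W\le t/2+\eW/t+N$.
\end{lemma}
\begin{proof}
The space $(\mathcal P,d_W)$ is compact and atomless laws are dense. Take a finite $1/n$-net of atomless laws. Let $\nu$ be the first member nearest to $\widehat\nu_n$, and use a lottery $q$ that attains $(b,N)$ at $\nu$. This policy is measurable. By \eqref{eq:emp}, $\zeta=d_W(\nu,\bar\nu_n)$ satisfies $\E\zeta\le5/\sqrt n$. The bound on $R_W$ follows from Lemma~\ref{lem:W}.

Now suppose $d_K(\mu,\bar\nu_n)\le\eps$. Define $\mu'$ by clipping $S_\mu$ pointwise to $[S_\nu-\eps,S_\nu+\eps]$. This gives a survival function with $d_K(\mu',\nu)\le\eps$ and $|S_\mu-S_{\mu'}|\le|S_{\bar\nu_n}-S_\nu|$. Thus $d_W(\mu,\mu')\le\zeta$, and
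\[
\ell_\mu(q)\le\ell_{\mu'}(q)+\sqrt{2\zeta}+\zeta/t\le b+\sqrt{2\zeta}+\zeta/t.
\]
Take expectations and let $n\to\infty$.
\end{proof}

Fix a history $\nu$, and write $S=S_\nu$ and $T=\min\{1,S+\eps\}$. For a \emph{target} price $z\in(0,1]$, let $\mu_z$ have survival function $S_z$, where
\[
S_z(p)=\max\bigl\{(S(p)-\eps)_+,\ T(z)\mathbf 1\{p\le z\}\bigr\},\qquad \Lambda_z(p)=zT(z)-pS_z(p).
\]

\begin{lemma}[Extremal futures]\label{lem:extremal}
We have $d_K(\mu_z,\nu)\le\eps$ and $\Lambda_z\le\ell_{\mu_z}$. If $d_K(\mu,\nu)\le\eps$ and $z$ is optimal for $\mu$, then $\ell_\mu\le\Lambda_z$. Moreover,
\begin{align}
\Lambda_z(p)&\le r_\nu(z)-r_\nu(p)+\eps(z+p),\label{eq:i}\\
\Lambda_z(p)&\le(z-p)T(z)\le z-p\qquad(p\le z).\label{eq:ii}
\end{align}
If $\eps\le S\le1-\eps$ on $(0,1]$, then
\begin{equation}\label{eq:iii}
\Lambda_z(p)=\ell_\nu(p)-\ell_\nu(z)+\eps(z+p)-p\,\bigl(2\eps-S(p)+S(z)\bigr)_+\mathbf 1\{p\le z\}.
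\end{equation}
\end{lemma}
\begin{proof}
We have $(S-\eps)_+\le S_z\le T$ and $S_z(z)=T(z)$, which gives the first assertion. For the second, $\ell_\mu(p)\le zT(z)-p(S(p)-\eps)_+$ for all $p$. For $p\le z$ we also have $\ell_\mu(p)\le(z-p)S_\mu(z)\le(z-p)T(z)$. The smallest applicable bound is $\Lambda_z(p)$. The three displays follow by substitution.
\end{proof}

\section{Lower Certificates}

We use the common-history method of \citet{BMM2025} and \citet{Feng2026}. When all observations have law $\nu$, a policy induces one unconditional lottery $q$ at each sample size. Uniformly over futures $\mu$ in the $d_j$-ball around $\nu$, this lottery has $\ell_\mu(q)\le R_j+o(1)$ as $n\to\infty$. We omit this vanishing term. In particular, for any prior on a Kolmogorov ball of radius $\eps$,
\begin{equation}\label{eq:bayes}
K^\star\ge\E\,r_\mu^\star-\sup_p\E\,r_\mu(p).
\end{equation}

\subsection{The three terms of the frontier}

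\begin{lemma}[Plateau futures]\label{lem:plateau}
Suppose $r_\nu=\rho$ on $[p_0,p_0e^{Ju}]\subseteq(0,1]$, where $J\ge1$ is an integer. Then there are $J$ laws within Wasserstein distance $u^2/2$ of $\nu$ whose survival functions equal $S_\nu$ outside this interval, and whose average regret at every price $p$ is at least
\[
\rho-r_\nu(p)+(1-1/J)\rho u.
\]
Consequently $s-3s^{3/2}\le W^\star\le s$ for $s\le1$.
\end{lemma}
\begin{proof}
For $0\le j<J$ put $p_j=p_0e^{ju}$, and raise $S_\nu$ to $\rho/p_j$ on $(p_j,p_je^u]$. Since $\rho\le p_0\le e^{-u}$, the distance moved is $\rho(e^u-1-u)\le u^2/2$. Each new law has optimal revenue at least $\rho(1+u)$. At any price at most one of them differs from $\nu$, and then $r_\nu(p)=\rho$. This proves the first claim.

Apply it with $u=s$, $J=\lceil s^{-1/2}\rceil$, $\rho=p_0=e^{-Js}$ and $S_\nu(p)=\min\{1,\rho/p\}$. We get $W^\star\ge(1-1/J)(1-Js)s\ge s-3s^{3/2}$. The upper bound is Lemma~\ref{lem:transfer} with $t=s$, $b=1$ and $N\downarrow0$.
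\end{proof}

\begin{lemma}[Inverse-budget certificate]\label{lem:inverse}
If $R_K\le b$ and $u_0=2(b+\eW)$, then $R_W\ge\eW/u_0-u_0$.
\end{lemma}
\begin{proof}
We may assume $u_0\le1$. Take $\nu=\delta_1$ and put $Q(u)=q((1-u,1])$. Safety at $\mu=\nu$ gives $\int_0^{u_0}(1-Q)\le b$. For $u\in[\eW,u_0]$, move mass $\eW/u$ from $1$ to $1-u$. This future has optimal revenue at least $1-u$, and $q$ earns at most $1-\eW Q(u)/u$. So $Q(u)\le u(R_W+u_0)/\eW$. Integrating,
\[
u_0-b\le\int_0^{u_0}Q\le\eW+\frac{u_0^2(R_W+u_0)}{2\eW}.
\]
Since $u_0-b-\eW=u_0/2$, the claim follows.
\end{proof}

\begin{lemma}[Insuring nearly optimal prices]\label{lem:cubic}
For small $\eps$ and $0<\gamma\le3\eps^{3/2}$, every policy with $R_K\le2\eps-\gamma$ has
\[
R_W\ge\frac{\gamma^2}{16\eps}\max\Bigl\{1,\frac{\gamma}{32\eps^2}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Put $h=\gamma/4$, $L=h/\eps$ and
\[
S(p)=\max\Bigl\{\frac12+h,\ \frac1{2\max\{p,1-L\}}\Bigr\}.
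\]
On $[1-L,1]$ we have $\ell_\nu(p)=\min\{h,(\frac12+h)(1-p)\}$. Below $1-L$ we have $\ell_\nu(p)\ge h+(1-L-p)/2$. Hence $\ell_\nu(p)\ge\eps(1-p)$ for all $p$, and $\ell_\nu(p)\ge h$ for $p\le1-L/2$.

Take the targets $z_j=1-L+4\eps j$ for integers $0\le j\le L/(8\eps)$. Each has $\ell_\nu(z_j)=h$ and $\eps(1-z_j)\le h$. Let $I_j=\{0<p\le z_j:S(p)<S(z_j)+2\eps\}$. These sets are disjoint, because $S'\le-1/2$ between the targets. By \eqref{eq:iii},
\[
2\eps-\gamma\ge\Lambda_{z_j}(q)\ge2\eps-2h-2\eps\,q(I_j).
\]
So $q(I_j)\ge\gamma/(4\eps)$ for each of at least $\max\{1,L/(8\eps)\}$ indices. Finally $R_W\ge\ell_\nu(q)\ge h\sum_jq(I_j)$.
\end{proof}

\subsection{Two weighted certificates}

\begin{lemma}[Sharp weighted certificate]\label{lem:weighted}
Fix $\lambda\ge0$. Uniformly over policies and over $0\le s\le\eps$, as $\eps\downarrow0$,
\[
R_K+\lambda R_W\ge2\eps+\lambda s-\kappa(\lambda)\eps^{3/2}-O_\lambda(\eps^2+s\sqrt\eps).
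\]
\end{lemma}
\begin{proof}
Put $J=\lceil\eps^{-1/2}\rceil$, $p_0=e^{-Js}$, $L=\sqrt{8\eps/(2+\lambda)}$ and $\rho=p_0-2L$. Then $1-p_0=O(s/\sqrt\eps)$ and $\rho=1-O(\sqrt\eps)$. On $[0,L]$ define a probability density $f$ and a revenue gap $h$ by
\[
f(x)=\frac{2(L-x)}{L^2},\qquad h(x)=\frac{\eps x+2\eps^2f(x)}{1+\lambda}.
\]
Note that $h=O(\eps^{3/2})$ and $h'=O(\eps)$. The history has $S(p)=\rho/p$ on $[p_0,1]$,
\[
S(p_0-x)=\max\Bigl\{\frac\rho{p_0},\ \frac{\rho-h(x)}{p_0-x}\Bigr\}\qquad(0\le x\le L),
\]
and $S$ constant on $(0,p_0-L]$. The second entry of the maximum has derivative $1+O(\sqrt\eps)$ in $x$, and it is the larger entry when $x\ge\eps$. So $S$ is a survival function, with $\eps\le S\le1-L\le1-\eps$. Also $r_\nu^\star=\rho$ and $\ell_\nu(p_0-x)=\min\{\rho x/p_0,h(x)\}$.

Draw $X$ from $f$ conditioned on $X\ge\eps$, an event of probability $1-O(\sqrt\eps)$. Use the target $z=p_0-X$. Let $\beta(p)$ be the expectation of the term subtracted last in \eqref{eq:iii}. Then
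\begin{equation}\label{eq:weighted}
\E\Lambda_z(p)+\lambda\ell_\nu(p)=2\eps p_0-\E[h(X)+\eps X]+\bigl[(1+\lambda)\ell_\nu(p)-\eps(p_0-p)-\beta(p)\bigr].
\end{equation}
If $p>p_0-\eps$, then $\beta(p)=0$ and the last bracket is nonnegative. If $p=p_0-x$ with $\eps\le x\le L$, only $X\in[x-3\eps,x]$ contributes to $\beta(p)$. There $f(X)\le f(x)+O(1)$, so
\[
\beta(p)\le(1+O(\sqrt\eps))\,\frac{(2\eps)^2}2\,\bigl(f(x)+O(1)\bigr)=2\eps^2f(x)+O(\eps^2).
\]
By the definition of $h$, the bracket is then at least $-O(\eps^2)$. Below $p_0-L$ all the survival functions are constant, so the left side of \eqref{eq:weighted} is no smaller than at $p_0-L$. Next, $\int xf=L/3$ and $\int f^2=4/(3L)$ give
\[
\E[h(X)+\eps X]\le(1+O(\sqrt\eps))\,\frac{(2+\lambda)\eps L+8\eps^2/L}{3(1+\lambda)}=\kappa(\lambda)\eps^{3/2}+O(\eps^2).
\]
Integrating \eqref{eq:weighted} against $q$ yields $R_K+\lambda\ell_\nu(q)\ge2\eps p_0-\kappa(\lambda)\eps^{3/2}-O(\eps^2)$. Lemma~\ref{lem:plateau} on $[p_0,1]$ yields $R_W\ge\ell_\nu(q)+s-O(s\sqrt\eps)$. Combine the two inequalities.
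\end{proof}

\begin{lemma}[The upper edge]\label{lem:edge}
If $\eps\to0$ and $\eW/\eps^2\to c\in(8,\infty)$, then $\liminf G(2\eps)/s>1$.
\end{lemma}
\begin{proof}
Fix a small $w\in(0,1)$. Put $h=2\eps w$, $s'=(s^2-4h^2/(1-w))^{1/2}$, $\rho=1-2\sqrt\eps$ and $p_1=1-\sqrt\eps$. Let $S(p)=\min\{1,\rho/p\}$ for $p\le p_1$, and $S(p)=\rho+h$ for $p>p_1$. The Kolmogorov future is $\mu_z$ with $z=1$.

For the Wasserstein futures, apply Lemma~\ref{lem:plateau} inside $[\rho,p_1]$, with width $s'$ and $J\to\infty$. Then lower each survival function by $(2h-u)_+/(1-w)$ at the price $1-u$. The total distance is at most $s'^2/2+2h^2/(1-w)=\eW$. Up to a uniform $o(\eps)$, the regrets are at least as follows:
\[
\begin{array}{l|cc}
&\text{Kolmogorov future}&\text{average Wasserstein future}\\\hline
p\le p_1&h+2\eps&s'\\
p=1-u>p_1&\rho u&s'-h+\rho u+(2h-u)_+/(1-w)
\end{array}
\]
With weights $w$ and $1-w$, each row sums to at least $w(2\eps+h)+(1-w)s'-o(\eps)$. So $R_K\le2\eps$ forces
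\[
R_W+o(\eps)\ge s'+\frac{wh}{1-w}=s+h^2\Bigl(\frac1{2\eps}-\frac2s\Bigr)+O(w^3\eps).
\]
Since $s/\eps\to\sqrt{2c}>4$, the claim follows for sufficiently small $w$.
\end{proof}

\section{Upper Certificates}

In this appendix $0<\eps\le1/2$, $0<t\le2\eps$ and $\eta=1-t/(2\eps)$. The history $\nu$ is atomless, so $S$ and $T$ are continuous.

\subsection{Reduction to a prior over targets}

Let $Z=\{z\in(0,1]:\ell_\nu(z)<3\eps\}$, a relatively open set. It contains an optimal price of every future in the Kolmogorov ball around $\nu$. Let $z$ have an atomless law $\sigma$ on $Z$. Define
\[
m=\E(1-z),\qquad a=\E\bigl(V_\nu-r_\nu(z)\bigr)_+,\qquad
Y(\lambda)=2\eps-\min_{q\in\Q_t}\bigl\{\E\Lambda_z(q)+\lambda N_\nu(q)\bigr\}.
\]

\begin{lemma}[Duality]\label{lem:dual}
If $Y(\lambda)+\lambda N\ge\gamma$ for every such $\sigma$ and every $\lambda\ge0$, then $(2\eps-\gamma,N)$ is attainable at $\nu$. If $Y(0)\ge\gamma$ for every $\sigma$, then $(2\eps-\gamma,2\eps-\gamma)$ is attainable.
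\end{lemma}
\begin{proof}
We use the minimax theorem of \citet{Fan1953}. It gives $\min\sup=\sup\min$ for a function that is continuous and convex on a compact convex set in its first variable, and concave on a convex set in its second.

The set $\Q_t$ is convex and weakly compact, and its members have no atoms in $(0,1]$. So $q\mapsto\int pB(p)\,q(dp)$ is continuous on $\Q_t$ for every bounded monotone $B$. The theorem thus applies to $\E\Lambda_z(q)+\lambda(N_\nu(q)-N)$, which is affine in $q$ and in $(\sigma,\lambda)$. We obtain one $q$ with $N_\nu(q)\le N$ and $\E\Lambda_z(q)\le2\eps-\gamma$ for all $\sigma$. The map $z\mapsto\Lambda_z(q)$ is continuous, so the last bound holds at every $z\in Z$. Lemma~\ref{lem:extremal} completes the first claim. For the second, fix $\lambda=0$ and use $N_\nu\le\ell_\nu$.
\end{proof}

Let $B$ be bounded, continuous, nonnegative and nonincreasing on $(0,1]$, with $B(0+)>0$. Put $f(p)=pB(p)$. Under the measure $dp/p$, the set $\{f>0\}$ has infinite measure and each $\{f>\theta\}$ with $\theta>0$ has finite measure. So there are a \emph{threshold} $\theta>0$ and a set of measure $t$ lying between $\{f>\theta\}$ and $\{f\ge\theta\}$. The \emph{top-set lottery}, with density $1/(tp)$ on this set, maximizes $\int f\,dq$ over $\Q_t$. Its value is
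\[
V(f)=\theta+\frac1t\int_0^1(f-\theta)_+\frac{dp}p.
\]

\begin{lemma}[Peak inequality]\label{lem:peak}
If a measure $\sigma'$ satisfies $tB\,d\sigma'\le-dB$, then $\theta+\int(f-\theta)_+\,d\sigma'\le V(f)$.
\end{lemma}
\begin{proof}
Let $F(y)=\int_0^y(v-\theta)_+\,dv/v$. The function $f$ is continuous with bounded variation, $f(0+)=0$, and $B>0$ on $\{f>\theta\}$. The chain rule gives
\[
0\le F(f(1))=\int_{\{f>\theta\}}(f-\theta)\Bigl(\frac{dp}p+\frac{dB}B\Bigr)\le t\,(V(f)-\theta)-t\int(f-\theta)_+\,d\sigma'.\qedhere
\]
\end{proof}

\subsection{Three estimates for a fixed prior}

\begin{lemma}[Following the history]\label{lem:A}
For every $\lambda\ge0$, $Y(\lambda)\ge\eta(\eps m+a)\ge0$.
\end{lemma}
\begin{proof}
Let $q$ be the top-set lottery of $r_\nu$, with threshold $\theta$. Then $N_\nu(q)=0$, so it suffices to show
\begin{equation}\label{eq:top}
\Lambda_z(q)\le2\eps-\eta\bigl[\eps(1-z)+(V_\nu-r_\nu(z))_+\bigr].
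\end{equation}
Put $h=r_\nu(z)-\theta$. If $h\le0$, then $r_\nu(z)\le V_\nu$ and \eqref{eq:top} follows from \eqref{eq:i}.

If $h>0$, then $I=(ze^{-h},z]$ lies in $\{r_\nu>\theta\}$ by \eqref{eq:slope}. Let $q'$ have density $1/(2\eps p)$ on $I$. Its mass is $h/(2\eps)$, and $q-q'\ge\eta q$. Use \eqref{eq:ii} on $q'$ and \eqref{eq:i} on $q-q'$. Since $r_\nu\ge\theta$ almost surely under $q$,
\[
\Lambda_z(q)\le\frac{h^2}{4\eps}+\Bigl(1-\frac h{2\eps}\Bigr)(h+2\eps)-\eta\bigl[\eps(1-z)+V_\nu-\theta\bigr].
\]
The first two terms sum to $2\eps-h^2/(4\eps)$, and $V_\nu-\theta\ge(V_\nu-r_\nu(z))_+$. This gives \eqref{eq:top}.
\end{proof}

\begin{lemma}[Following the prior]\label{lem:B}
If $(1+\lambda)t\le\eps$, then
\[
Y(\lambda)\ge\chi(m)-\lambda a,\qquad\chi(m)=2\eps m+\frac{8\eps^2}{9(m+5\eps)}-6\eps^2.
\]
\end{lemma}
\begin{proof}
The average survival function $D=\E S_z$ is continuous because $\sigma$ is atomless. For $z<1$, the function $S_z$ drops at $z$ by $T(z)-(S(z)-\eps)_+\ge\eps$. Hence $-dD\ge\eps\,d\sigma$. Apply Lemma~\ref{lem:peak} with $B=D+\lambda S\le1+\lambda$ and $\sigma'=\sigma$. It gives $V(f)\ge\E f(z)$. With $z'$ an independent copy of $z$, it follows that
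\begin{equation}\label{eq:draw}
2\eps-Y(\lambda)=\E[zT(z)]+\lambda V_\nu-V(f)\le\E\Lambda_z(z')+\lambda a.
\end{equation}

Put $u=1-z+3\eps-\ell_\nu(z)$, so that $1-z\le u\le1-z+3\eps$. Define $u'$ likewise from $z'$. Suppose $z'\le z$. Bound $\Lambda_{z'}(z)$ by \eqref{eq:i}, and bound $\Lambda_z(z')$ by the better of \eqref{eq:i} and \eqref{eq:ii}. Since $z-z'+r_\nu(z')-r_\nu(z)=u'-u$, we get
\[
\Lambda_z(z')+\Lambda_{z'}(z)\le2\eps(z+z')-\bigl(\eps(z+z')-|u-u'|\bigr)_+.
\]
This bound is symmetric. Therefore
\begin{equation}\label{eq:pair}
\E\Lambda_z(z')\le2\eps(1-m)-\tfrac12\E\bigl(\eps(z+z')-|u-u'|\bigr)_+.
\end{equation}

Let $m'=m+5\eps$. If $m'\ge1/3$, then $\chi(m)\le2\eps m$ and we are done. Otherwise put $w=2\eps(1-3m')$ and $v=u+wU$. Then $v\ge1-z\ge0$ and $\E v\le m'$. Let $\varphi$ be the subprobability density of $v$ on the event $\{1-z\le3m'\}$. When both draws are in this event, $\eps(z+z')\ge w$. Two intervals of length $w$ starting at $u$ and $u'$ overlap in length $(w-|u-u'|)_+$. So the last expectation in \eqref{eq:pair} is at least $w^2\int\varphi^2$. Off the event we have $v>3m'$, and thus Cauchy--Schwarz gives
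\[
2m'\le\E(3m'-v)_+=\int_0^{3m'}(3m'-x)\varphi(x)\,dx\le\Bigl(9m'^3\int\varphi^2\Bigr)^{1/2}.
\]
Hence $\frac12w^2\int\varphi^2\ge8\eps^2(1-3m')^2/(9m')\ge8\eps^2/(9m')-6\eps^2$. Substitute into \eqref{eq:pair} and \eqref{eq:draw}.
\end{proof}

The preceding estimate loses $O(\eps^2)$, so it cannot by itself reach the budget $K^\star$. The next one compares the given prior with another admissible prior and has no such loss.

\begin{lemma}[Relabeling valuations]\label{lem:C}
We always have $Y(0)\ge\Gamma$. If $\eps$ is small, $r_\nu^\star\ge\eps^{3/4}$ and $(1+2\lambda)t\le2\eps$, then
\[
Y(\lambda)\ge\Gamma-\lambda(1+3\eps^{1/4})\,a.
\]
\end{lemma}
\begin{proof}
Let $\widetilde\mu_z$ have survival function
\[
\widetilde S_z(p)=\max\bigl\{(T(p)-2\eps)_+,\ T(z)\mathbf 1\{p\le z\}\bigr\}\le S_z(p).
\]
All these laws are within Kolmogorov distance $\eps$ of the law with survival function $T-\eps$. Their average survival function $D=\E\widetilde S_z$ is continuous and satisfies $T-2\eps\le D\le T$. The drop of $\widetilde S_z$ at $z<1$ is $\min\{2\eps,T(z)\}\ge2\eps T(z)$, so
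\begin{equation}\label{eq:drop}
-dD\ge2\eps T\,d\sigma.
\end{equation}
Since $D(z)\ge\eps\,\sigma([z,1])>0$ almost surely, we may define $d\sigma'=(T/D)\,d\sigma$.

We claim that, for every real $c$,
\begin{equation}\label{eq:shave}
\E[zT(z)]\le K^\star+c+\int\bigl(zD(z)-c\bigr)_+\,\sigma'(dz).
\end{equation}
For $c\le0$ this follows from $T/D\ge1$. For $c>0$ let $\phi(p)=\min\{p,c/D(p)\}$, with $c/0=\infty$ and $\phi(0)=0$. This is a continuous nondecreasing map of $[0,1]$ into itself. The images of the laws $\widetilde\mu_z$ under $\phi$ therefore lie in one Kolmogorov ball of radius $\eps$.

The image of $\widetilde\mu_z$ has optimal revenue at least $\phi(z)T(z)$. For a price $p'>0$, the set $\{\phi\ge p'\}$ is either empty or an interval $[p,1]$ with $\phi(p)=p'$. So the average revenue of the images at $p'$ is either zero or $\phi(p)D(p)\le c$. By \eqref{eq:bayes}, $K^\star\ge\E[\phi(z)T(z)]-c$. Since $z-\phi(z)=(zD(z)-c)_+/D(z)$, this is \eqref{eq:shave}.

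Now take $B=D+\lambda S$, and let $\theta$ be the threshold of $f(p)=pB(p)$. If $\lambda=0$, then \eqref{eq:drop} gives $tB\,d\sigma'\le-dB$. Under the additional hypotheses, $T\ge\eps^{3/4}-3\eps$ on $Z$, so that $S/D\le T/D\le1+3\eps^{1/4}\le2$ there. Again
\[
tB\,d\sigma'\le(1+2\lambda)\,tT\,d\sigma\le-dB.
\]
Choose $c=\theta-\lambda V_\nu$. Then $zD(z)-c=f(z)-\theta+\lambda(V_\nu-r_\nu(z))$. By \eqref{eq:shave} and Lemma~\ref{lem:peak},
\[
\E[zT(z)]\le K^\star-\lambda V_\nu+V(f)+\lambda(1+3\eps^{1/4})\,a.
\]
Finally, $\widetilde S_z\le S_z$ gives $2\eps-Y(\lambda)\le\E[zT(z)]+\lambda V_\nu-V(f)$. Both claims follow.
\end{proof}

\subsection{Histories with little revenue}

\begin{lemma}\label{lem:low}
If $\eps$ is small and $r_\nu^\star<\eps^{3/4}$, then $(2\eps-3\eps^{3/2},\,18\eps^{7/4})$ is attainable at $\nu$.
\end{lemma}
\begin{proof}
Every law in the Kolmogorov ball has optimal revenue at most $2\eps^{3/4}$. Let $p^\star$ be optimal for $\nu$. Put $w=4\sqrt\eps$ and $p_1=\min\{p^\star,1-w\}$. Let $q$ post $p_1$ with probability $w$ and $p^\star$ otherwise. Then $\ell_\nu(q)\le w^2r_\nu^\star\le16\eps^{7/4}$.

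If $z\le1-w$ or $p^\star\le1-w$, then \eqref{eq:i} gives $\Lambda_z(q)\le2\eps-\eps w+16\eps^{7/4}$. Otherwise \eqref{eq:ii} gives $\Lambda_z(p_1)\le wzT(z)\le\eps$, while $\Lambda_z(p^\star)\le2\eps$. The same bound on $\Lambda_z(q)$ follows. Now multiply the posted price by $e^{-tU}$. The new lottery lies in $\Q_t$, and by \eqref{eq:slope} every regret in the ball rises by at most $2\eps^{7/4}$. Since $18\eps^{7/4}\le\eps^{3/2}$ for small $\eps$, the claim follows.
\end{proof}

\section{Proofs of the Frontier Theorems}

\subsection{The Kolmogorov oracle}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Take $t=2\eps$. By Lemmas~\ref{lem:C} and~\ref{lem:dual}, the pair $(K^\star,K^\star)$ is attainable at every atomless law. Lemma~\ref{lem:transfer} and $K^\star\le2\eps$ give the first two assertions.

Next take $t=\eps$. Lemma~\ref{lem:B} and the arithmetic--geometric mean inequality give $Y(0)\ge\frac83\eps^{3/2}-16\eps^2$. Lemmas~\ref{lem:dual} and~\ref{lem:transfer} then give the upper bound in \eqref{eq:Kstar}. The lower bound is Lemma~\ref{lem:weighted} with $\lambda=s=0$.
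\end{proof}

From now on $\eps$ is small, so that $\Gamma\le3\eps^{3/2}$. The budget in Lemma~\ref{lem:low} is then at most $K^\star$.

\begin{lemma}[Exact oracle access]\label{lem:access}
For small $\eps$ and every $0<t<2\eps$,
\[
G(K^\star)\le t/2+\eW/t+6\eps^{3/2}/\eta.
\]
\end{lemma}
\begin{proof}
We show that $(K^\star,N)$ is attainable at every atomless $\nu$, with $N=6\eps^{3/2}/\eta\ge2\Gamma/\eta$. By Lemma~\ref{lem:low} we may assume $r_\nu^\star\ge\eps^{3/4}$. By Lemma~\ref{lem:dual} it suffices to check $Y(\lambda)+\lambda N\ge\Gamma$. If $\eta a\ge\Gamma$ or $\lambda\ge\eta/2$, this follows from Lemma~\ref{lem:A}. Otherwise $(1+2\lambda)t\le2\eps(1-\eta^2)$, and Lemma~\ref{lem:C} gives $Y(\lambda)\ge\Gamma-2\lambda\Gamma/\eta$. Lemma~\ref{lem:transfer} finishes the proof.
\end{proof}

\subsection{The uniform rate}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
\emph{Lower bound.} Lemma~\ref{lem:plateau} gives $G(b)\gtrsim\sqrt{\eW}$. Since $\gamma\le\Gamma$, Lemma~\ref{lem:cubic} gives the last term of $\Psi$. The middle term matters only if $b\le\sqrt{\eW}$. In that case Lemma~\ref{lem:inverse} gives
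\[
\tfrac14\min\{1,\eW/b\}\le G(b)+4\sqrt{\eW}\lesssim G(b).
\]

\emph{Upper bound.} Regret never exceeds $1$, so we may replace the middle term by $\eW/b$. If $b\ge2\eps$, use \eqref{eq:sunrisk}, proved independently in Appendix~\ref{app:sun}, with $t=\min\{2b,\sqrt{\eW}\}$. If $b<2\eps$, take $t=\min\{\eps/2,\sqrt{\eW}\}$. Then $\eta\ge1/2$ and $t+\eW/t\lesssim\sqrt{\eW}+\eW/b$. When $\gamma\ge\eps^{3/2}/4$, Lemma~\ref{lem:access} suffices, because $\eps^{3/2}\le64\gamma^3/\eps^3$.

It remains to treat $0<\gamma<\eps^{3/2}/4$. Put
\[
\chi_0=\frac{\eps^3}{6(\gamma+\eps^2)},\qquad\lambda_1=\min\Bigl\{\frac{\chi_0}{4\gamma},\frac\eps{2t}\Bigr\},\qquad N=\frac\gamma{\lambda_1}.
\]
For small $\eps$ we have $\chi_0\ge2\gamma$. We check that $Y(\lambda)+\lambda N\ge\gamma$. Lemma~\ref{lem:A} gives this if $\lambda\ge\lambda_1$ or $\eps m+a\ge2\gamma$. Otherwise $m<2\gamma/\eps$ and $a<2\gamma$, so for small $\eps$
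\[
\chi(m)\ge\frac{8\eps^3}{45(\gamma+\eps^2)}-6\eps^2\ge\chi_0.
\]
Also $(1+\lambda)t\le\eps$. Lemma~\ref{lem:B} now gives $Y(\lambda)\ge\chi_0-2\lambda_1\gamma\ge\chi_0/2\ge\gamma$. By Lemmas~\ref{lem:dual} and~\ref{lem:transfer},
\[
G(b)\le\frac t2+\frac{\eW}t+\max\Bigl\{\frac{24\gamma^2(\gamma+\eps^2)}{\eps^3},\frac{2t\gamma}\eps\Bigr\}\lesssim\sqrt{\eW}+\frac{\eW}b+\frac{\gamma^2}\eps+\frac{\gamma^3}{\eps^3}.\qedhere
\]
\end{proof}

\subsection{The limiting shape and the window}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Here $s=o(\eps)$, so $W^\star=s-o(\eps^{3/2})$ by \eqref{eq:Wstar}. Put $\gamma=(2\eps-b)_+\le\Gamma$.

\emph{Lower bound.} The case $g=0$ is trivial. If $g>0$, Lemma~\ref{lem:weighted} gives, for each fixed $\lambda>0$,
\[
G(b)\ge s+\frac{g-\kappa(\lambda)}\lambda\,\eps^{3/2}-o(\eps^{3/2}).
\]
Pass to the limit and then take the supremum over $\lambda$.

\emph{Upper bound.} Take $t=s$, so that $\eta\to1$ and $t/2+\eW/t=s$. Fix $\xi\in(0,1/2)$ and put $N=(\psi(g)+2\xi)\eps^{3/2}$. By Lemmas~\ref{lem:transfer}, \ref{lem:dual} and~\ref{lem:low}, it suffices to show that eventually
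\begin{equation}\label{eq:goal}
Y(\lambda)+\lambda N\ge\gamma
\end{equation}
for all $\lambda\ge0$, all priors, and all atomless histories with $r_\nu^\star\ge\eps^{3/4}$. The error terms below are uniform in these choices.

If $(1+\lambda)t>\eps$, then $\lambda>\eps/t-1\to\infty$, and \eqref{eq:goal} follows from $Y\ge0$. Otherwise add $\lambda/\eta$ times Lemma~\ref{lem:A} to Lemma~\ref{lem:B}. The terms in $a$ cancel, leaving
\[
\frac{1+\lambda}\eta\,Y(\lambda)\ge(2+\lambda)\eps m+\frac{8\eps^2}{9(m+5\eps)}-6\eps^2\ge\frac43\sqrt{4+2\lambda}\,\eps^{3/2}-(16+5\lambda)\eps^2.
\]
Hence
\begin{equation}\label{eq:kappa}
Y(\lambda)/\eps^{3/2}\ge\kappa(\lambda)-o(1)\ge g-\lambda\psi(g)-o(1).
\end{equation}
For any fixed $\lambda_0>0$, this proves \eqref{eq:goal} for $\lambda\ge\lambda_0$. If $g<8/3$, choose $\lambda_0$ with $\kappa(\lambda_0)>g$. The first inequality in \eqref{eq:kappa} then covers $\lambda\le\lambda_0$.

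Finally let $g=8/3$. The function $2x+8/(9x)$ decreases strictly on $(0,2/3]$ to the value $8/3$. Write its value at $2/3-\xi/2$ as $8/3+c_\xi$, and take $\lambda_0=c_\xi/6$. For $\lambda\le\lambda_0$ there are three cases.
\begin{enumerate}
\item If $a\le(2+\xi)\eps^{3/2}$, then Lemma~\ref{lem:C} gives \eqref{eq:goal}, because $\psi(8/3)=2$ and $\gamma\le\Gamma$.
\item If $\eta(\eps m+a)\ge\gamma$, then Lemma~\ref{lem:A} gives \eqref{eq:goal}.
\item Otherwise, eventually $a\le3\eps^{3/2}$ and $(m+5\eps)/\sqrt\eps\le2/3-\xi/2$. Lemma~\ref{lem:B} gives $Y(\lambda)\ge(8/3+c_\xi/2-o(1))\eps^{3/2}\ge\gamma$.
\end{enumerate}
Thus $G(b)\le s+N$ eventually. Let $\xi\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
Theorems~\ref{thm:oracle} and~\ref{thm:frontier} give
\begin{equation}\label{eq:endpoint}
G(K^\star)\asymp\max\bigl\{\sqrt{\eW},\ \min\{1,\eW/\eps\},\ \eps^{3/2}\bigr\}.
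\end{equation}
With \eqref{eq:Wstar}, this proves (a).

For (b), we have $s\le2\eps$ and $\eps^{3/2}=o(s)$. Apply Lemma~\ref{lem:access} with $t=(1-\xi)s$ for a fixed $\xi\in(0,1)$, so that $\eta\ge\xi$. It gives $\limsup G(K^\star)/s\le1/(1-\xi)$. Let $\xi\downarrow0$.

For (c), the case $\eW=O(\eps^3)$ follows from Theorem~\ref{thm:sharp}. In the other case, pass to any subsequence on which $\eW/\eps^2$ converges in $(8,\infty]$. If the limit is finite, use $G(K^\star)\ge G(2\eps)$ and Lemma~\ref{lem:edge}. If it is infinite, use \eqref{eq:endpoint}.
\end{proof}

\section{Proofs for the Rising-Sun Rule}\label{app:sun}

We use the lemma of \citet{Riesz1932}. Let $F$ be continuous on a compact interval. The set of interior points $x$ such that $F(y)>F(x)$ for some $y>x$ is open, and each of its components $(x_0,x_1)$ has $F(x_0)\le F(x_1)$.

\begin{proof}[Proof of Theorem~\ref{thm:sun}]
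\emph{The rule is well defined.} If all observations are zero, then $\widehat q_t=\delta_0\in\Q_t$ and $\ell_\mu(0)=r_\mu^\star\le d_K(\mu,\widehat\nu_n)$. Assume that some observation is positive.

The logarithms of the positive observations cut $(-\infty,0)$ into finitely many intervals. To the right of the largest one, $M=0$. On each other interval $H$ is strictly increasing, and so is $M$. Indeed, let $x<x'$ lie in such an interval, so that $M(x')>H(x')$. Any average of $H$ starting at $x$ puts weight at least $(x'-x)/|x|$ on values at most $H(x')$, and the remaining weight on an average at most $M(x')$. Hence $M(x)<M(x')$.

Every positive level set of $M$ is therefore finite. Since $H(x)\le e^x$, each set $\{M>\theta\}$ with $\theta>0$ is bounded. Its length varies continuously from $\infty$ to $0$ as $\theta$ increases, so we may take the largest $\theta$ for which the length is $t$. The supremum defining $M$ may be taken over rational $y$. Thus $M$ is jointly measurable in the sample and $x$, and the rule is measurable. Its density is $1/(tp)$ on $e^A$, so $\widehat q_t\in\Q_t$.

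\emph{The samplewise bound.} Apply Riesz's lemma to a primitive of $H-\theta$, on an interval that ends at $0$ and begins strictly to the left of $A$. The left endpoint $x_0$ of a component of $A$ is not in $A$, so
\begin{equation}\label{eq:left}
\int_{x_0}^y(H-\theta)\le0\qquad(x_0\le y\le0).
\end{equation}
Together with the lemma, this shows that $H$ has mean exactly $\theta$ on each component, and hence on $A$.

Let $d=d_K(\mu,\widehat\nu_n)$, and let $e^y$ be a positive optimal price for $\mu$. For every $x$,
\begin{equation}\label{eq:crude}
\ell_\mu(e^x)\le H(y)-H(x)+2d.
\end{equation}
If $H(y)\le\theta$, averaging over $A$ gives $\ell_\mu(\widehat q_t)\le2d$.

Suppose $H(y)>\theta$. By \eqref{eq:slope}, $H(x)\ge H(y)-(y-x)$ for $x\le y$. So the points just to the left of $y$ lie in $A$. Let $x_0$ be the left endpoint of their component, and put $w=y-x_0\in(0,t]$. The same inequality and \eqref{eq:left} give $H(y)-\theta\le w/2$. On $(x_0,y)$ use the bound $\ell_\mu(e^x)\le y-x$ from \eqref{eq:slope}. On the rest of $A$ use \eqref{eq:crude}; by \eqref{eq:left}, the integral of $H-\theta$ there is nonnegative. Therefore
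\[
\ell_\mu(\widehat q_t)\le\frac wt\cdot\frac w2+\Bigl(1-\frac wt\Bigr)\Bigl(\frac w2+2d\Bigr)=\frac wt\cdot\frac t2+\Bigl(1-\frac wt\Bigr)\,2d.
\]
This is a convex combination of $t/2$ and $2d$, which proves \eqref{eq:sun}.

\emph{The risks.} The Kolmogorov bound in \eqref{eq:sunrisk} follows from \eqref{eq:sun} and \eqref{eq:emp}. For the Wasserstein bound, apply \eqref{eq:sun} to the law $\bar\nu_n$ to get $\E\,\ell_{\bar\nu_n}(\widehat q_t)\le t/2+8/\sqrt n$. Then apply Lemma~\ref{lem:W} with $\nu=\bar\nu_n$. Taking $t=2b$ gives the upper bound in \eqref{eq:inverse}, and Lemma~\ref{lem:inverse} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
We use two results of \citet{Feng2026} for $\mathcal H_{\alpha,5}$, valid in both experiments for small $\eW$. First, SAA has $R_K\le2\eK$ and $R_W\le12\eW^{\alpha/(1+\alpha)}$, with no relation between the radii (Appendix~F.3 there). Second, for $b\ge2\eW$, every policy whose asymptotic regret is at most $b$ whenever the future equals the history has $R_W\ge c_\alpha\Phi_\alpha(\eW,b)$. The latter is what Appendices~A.3--A.4 there prove, since their only Kolmogorov environment has distance zero.

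For the upper bound, the rising-sun rule with $t=\min\{2b,\sqrt{\eW}\}$ is feasible and has $R_W\le3\max\{\sqrt{\eW},\eW/b\}$. The better of this rule and SAA has $R_W\le12\Phi_\alpha(\eW,b)$. The second cited result gives the lower bound for $b\ge2\eW$. For $b<2\eW$, apply it with the weaker budget $2\eW$, and note that $\Phi_\alpha(\eW,b)=\Phi_\alpha(\eW,2\eW)$ for small $\eW$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Armstrong et~al.(2025)]{AKS2025}
T.~B. Armstrong, P.~Kline, and L.~Sun.
Adapting to misspecification. \emph{Econometrica}, 2025.

\bibitem[Bergemann and Schlag(2008)]{BS2008}
D.~Bergemann and K.~Schlag.
Pricing without priors. \emph{Journal of the European Economic Association}, 6:560--569, 2008.

\bibitem[Bergemann and Schlag(2011)]{BS2011}
D.~Bergemann and K.~Schlag.
Robust monopoly pricing. \emph{Journal of Economic Theory}, 146:2527--2543, 2011.

\bibitem[Besbes et~al.(2025)]{BMM2025}
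O.~Besbes, W.~Ma, and O.~Mouchtaki.
Beyond IID: Data-driven decision making in heterogeneous environments. \emph{Management Science}, 2025. arXiv:2206.09642.

\bibitem[Bickel(1983)]{Bickel1983}
P.~J. Bickel.
Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}. Academic Press, 1983.

\bibitem[Brustle et~al.(2020)]{BCD2020}
J.~Brustle, Y.~Cai, and C.~Daskalakis.
Multi-item mechanisms without item-independence: Learnability via robustness. In \emph{ACM Conference on Economics and Computation}, 2020. arXiv:1911.02146.

\bibitem[Chen et~al.(2024)]{ChenHuWang2024}
Z.~Chen, Z.~Hu, and R.~Wang.
Screening with limited information: A dual perspective. \emph{Operations Research}, 2024.

\bibitem[Fan(1953)]{Fan1953}
K.~Fan.
Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39:42--47, 1953.

\bibitem[Feng(2026)]{Feng2026}
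Y.~Feng.
Safety--performance frontiers in data-driven monopoly pricing. arXiv:2611.39892, 2026.

\bibitem[Guo et~al.(2021)]{GJZ2021}
W.~Guo, M.~I. Jordan, and M.~Zampetakis.
Robust learning of optimal auctions. In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2107.06259.

\bibitem[Hart and Nisan(2025)]{HartNisan2025}
S.~Hart and N.~Nisan.
The root of revenue continuity. arXiv:2507.15735, 2025.

\bibitem[Hodges and Lehmann(1952)]{HodgesLehmann1952}
J.~L. Hodges and E.~L. Lehmann.
The use of previous experience in reaching statistical decisions. \emph{Annals of Mathematical Statistics}, 23:396--407, 1952.

\bibitem[Li et~al.(2019)]{LiLuYe2019}
Y.~Li, P.~Lu, and H.~Ye.
Revenue maximization with imprecise distribution. arXiv:1903.00836, 2019.

\bibitem[Ma et~al.(2026)]{MaLongLu2026}
S.~Ma, D.~Z. Long, and L.~Lu.
From optimization to satisficing: Robust screening under distributional ambiguity. arXiv:2605.17741, 2026.

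\bibitem[Riesz(1932)]{Riesz1932}
F.~Riesz.
Sur un th\'eor\`eme de maximum de MM.~Hardy et Littlewood. \emph{Journal of the London Mathematical Society}, 7:10--13, 1932.

\end{thebibliography}
\end{document}
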